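# Monotone Dynamic Programming for Two-Sided Nash Social Welfare: Tight Lower Bounds and a Faster Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Vaish showed that a matching of $m$ workers to additive firms with maximum Nash social welfare can be found by dynamic programming in $O^\star(3^m)$ time, and in $O^\star(2^m)$ time for constant capacities. We prove, with no complexity assumption, that a *monotone program* cannot lower either base. By this we mean a recurrence that is fixed in advance, is exact for all positive real valuations, and combines its entries by maxima and strictly increasing analytic functions.

For three firms of capacity $m/3$, such a program needs exactly as many max operations as exhaustive search, namely $\Theta(3^m/m)$. A lower bound of the same order holds for fair division among three additive agents. For constant capacity $c$, the base of our lower bound tends to $2$ as $c$ grows. When the only operations are $\max$, $+$ and $\times$, the dynamic program is optimal within a factor $6n$ for every $n\ge3$ firms of a common capacity $c$ with $m=nc$. Finally, by leaving the monotone model, we obtain a deterministic $O^\star(2.25^m)$-time exact algorithm for arbitrary capacities and additive valuations.

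## 1 Introduction

Nash social welfare, the geometric mean of the agents' utilities, is a standard way to balance fairness against efficiency [1]. Jain and Vaish [8] brought it to two-sided markets, where workers and firms value each other. They showed that the optimum is NP-hard to compute, and gave an exact algorithm that fills a table indexed by sets of workers. Its running time is $O^\star(3^m)$ in general and $O^\star(2^m)$ for constant capacities, where $O^\star$ hides factors polynomial in the input size. They left open the question of lower bounds in terms of natural parameters.

Such questions are usually answered under the Exponential Time Hypothesis or the Set Cover Conjecture. Recent preprints refute both [2, 5, 13]. We therefore look for unconditional bounds on the method itself.

The known bounds for dynamic programming concern linear objectives, and rest on the structure of their monomials. They do not explain the base $3$. For three firms, the *sum* of the Nash products of all matchings has a $(+,\times)$-circuit of polynomial size: process the workers in order, and remember for each firm its number of workers and whether a term of its utility has been picked. A lower bound for the *maximum* must therefore use something other than the monomials. We use the geometry of ties between matchings.

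### 1.1 Summary of Contributions

A small example shows the property that we exploit. Two firms of capacity $2$ value four workers at $(0.2,0.4,0.6,0.8)$ and $(0.1,0.3,0.7,0.9)$. A worker whom a firm values at $a$ values that firm at $e^{-a}$. A firm with utility $z$ and its workers then contribute $ze^{-z}$ to the Nash product, which is largest at $z=1$. Exactly two matchings are optimal, and they disagree on every worker.

With three firms and no spare capacity, *any* two matchings can be made the only optimal ones in this way. We show that a monotone program must then spend a separate max operation on each matching but one. Table 1 lists our results.

| Firms | Capacities | Model | Result | Ref. |
|---|---|---|---|---|
| 3 | $m/3$ | Monotone programs | Exactly $m!/((m/3)!)^3-1$ max gates | Thm. 1(a) |
| 3, fair division | Unrestricted | Monotone programs | $\Omega(3^m/m)$ max gates | Thm. 1(b) |
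| Even $n$ | $m/n$ | Monotone programs | At least $2^m/((2m+2)11^n)-1$ max gates | Thm. 2 |
| $n\ge3$ | $m/n$ | $(\max,+,\times)$-circuits | The recurrence of [8] is optimal within a factor $6n$ | Thm. 3 |
| Any | Any | General algorithms | $O^\star(2.25^m)$ time | Thm. 4 |

*Table 1: Results on computing the exact optimum with $m$ workers and $n$ additive firms. In the first two rows, $3$ divides $m$.*

**Monotone Programs.** In Section 3, we charge only for max operations. Any analytic preprocessing of the valuations is free, and so is any strictly increasing analytic operation on table entries.

**Circuits over $\max$, $+$ and $\times$.** In Section 4, we show that every gate of such a circuit behaves like a table entry, indexed by a set of firms and a set of workers. This gives a nearly tight bound for every $n\ge3$ and every common capacity $m/n$.

**A Faster Parameterized Algorithm.** In Section 5, we reduce the base from $3$ to $2.25$. The algorithm subtracts table values and branches on the results. Thus our lower bounds describe the limit of monotone dynamic programming, and the base $3$ does not extend to all algorithms.

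### 1.2 Related Work

Follow-up work on two-sided Nash welfare has focused on approximation. Gokhale et al. [6] gave a $1.33$-approximation and proved APX-hardness. To our knowledge, $O^\star(3^m)$ is the best bound stated so far for the general exact problem. Running times below $3^m$ are known for min-sum subset convolution [16] and for weighted completion time on identical machines [4]. The latter algorithm, like ours, uses geometric queries. Our algorithm also uses the covering of the disjointness matrix due to Chistikov et al. [3].

Pure dynamic programming is commonly modeled by tropical circuits [10, 12]. The closest result is the bound of Jerrum and Snir [9] for the assignment problem, which corresponds to capacity $1$. Their counting method is the last step in our proof of Theorem 3. Hertrich and Stargalla [7] proved exponential bounds for assignment when multiplication by positive scalars is also allowed. In these works the objective and the non-max gates are linear in the weights. In ours, both are nonlinear.

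Three earlier ideas are related to Theorem 1. Schnorr [15] bounded the number of additions in monotone circuits using separated sets of monomials. Rabin [14] showed that analytic tests do not save comparisons in finding the maximum of independent reals, whereas our exponentially many candidates depend on only $6m$ variables. Valerdi [17] used polytopes with pairwise adjacent vertices to obtain depth bounds.

## 2 Preliminaries

**Problem instance.** There is a set $F$ of $n$ firms with capacities $c_f$, and a set $W$ of $m$ workers. Firm $f$ values worker $w$ at $a_{fw}$, and $w$ values $f$ at $b_{fw}$. For $S\subseteq W$, let
$$a_f(S)=\sum_{w\in S}a_{fw},\qquad b_f(S)=\prod_{w\in S}b_{fw},\qquad \mathcal W_f(S)=a_f(S)\,b_f(S).$$
In the *$(n,c)$-market*, all capacities equal $c$ and $m=nc$. In the *fair division case*, all $b_{fw}$ equal $1$ and capacities are unrestricted.

**Matchings and welfare.** An unmatched agent has utility zero. We therefore reserve the word *matching* for an assignment $\mu$ of all workers that respects the capacities and leaves no firm empty. We write $\mu(w)$ for the firm of $w$, $\mu(f)$ for the bundle of $f$, and $\mu(J)=\bigcup_{f\in J}\mu(f)$. The Nash product and its optimum are
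$$P_\mu=\prod_{f\in F}\mathcal W_f(\mu(f)),\qquad \Phi=\max_\mu P_\mu .$$
The optimal Nash welfare is $\Phi^{1/(n+m)}$. Let $\Omega$ be the set of positive real valuation profiles. In the fair division case, its only coordinates are the $a_{fw}$.

**The dynamic program.** Number the firms $1,\dots,n$. Set $T[0,\emptyset]=1$, and $T[0,S]=0$ for $S\neq\emptyset$. The algorithm of [8, Theorems 4 and 5] computes $\Phi=T[n,W]$ from
$$T[i,S]=\max_{Y\subseteq S,\ |S\setminus Y|\le c_i} T[i-1,Y]\cdot \mathcal W_i(S\setminus Y). \tag{1}$$

**Monotone programs.** A *monotone program* is a finite directed acyclic graph with an output node. Each node is one of the following:

- a *source*, which holds any real-analytic function $\Omega\to(0,\infty)$;
- a *max gate*, which returns the larger of its two inputs;
- a *smooth gate*, which applies to its inputs a real-analytic function $(0,\infty)^k\to(0,\infty)$ that is strictly increasing in each argument, for any $k$.

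The program may depend on $n$, $m$ and the capacities. It *computes* $\Phi$ if its output equals $\Phi$ throughout $\Omega$.

Recurrence (1), with identically zero terms removed, is a monotone program. Smooth gates include sums, products, positive powers and power means. Logarithms are covered by storing a real number as its exponential. Computing the Nash welfare instead of $\Phi$ does not change the number of max gates needed.

**Circuits.** A *$(\max,+,\times)$-circuit* is a monotone program whose sources are variables or positive constants, and whose smooth gates are binary sums and products. Its *size* is its number of gates. For circuits, all our bounds hold even if correctness is required only on integers.

**Proposition 1.** *A $(\max,+,\times)$-circuit that outputs $\Phi$ on all positive integer profiles can be turned into one that computes $\Phi$ on $\Omega$, without adding gates of any type.*

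**Optimal regions.** Let $R_\mu$ be the open set of profiles at which $\mu$ is the only optimal matching.

**Lemma 1.** *Each $R_\mu$ is nonempty and path-connected.*

Proofs omitted from the main text, including these two, appear in the appendix.

**Active nodes.** Fix a monotone program that computes $\Phi$. A *selection* $\sigma$ picks one input wire at each max gate. If every max gate copies its selected input, each node $g$ computes an analytic function $g^\sigma\le g$.

At each profile, some selection gives the correct output. There are finitely many selections, and each is correct on a closed set. Hence one of them is correct on a nonempty open subset of $R_\mu$. By analyticity, its output is identically $P_\mu$. Fix such a selection for every $\mu$, and write $g^\mu$ for the resulting function at $g$.

A node is *active for $\mu$* if it can be reached from the output through input wires of smooth gates and $\mu$-selected wires of max gates.

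**Lemma 2.** *If $g$ is active for $\mu$, then $g=g^\mu$ wherever $\mu$ is optimal. In particular, $g^\mu\ge g^\nu$ there for every matching $\nu$.*

*Proof.* Fix a profile at which $\mu$ is optimal. The equality holds at the output. At a smooth gate it passes to every input $h$, because $h^\mu\le h$ and the gate is strictly increasing. At a max gate with selected input $h$, we have $h^\mu=g^\mu=g\ge h\ge h^\mu$. ∎

## 3 Lower Bounds for Monotone Programs

In this section, we prove the following two results.

**Theorem 1 (Three firms).** *Let $m=3c$.*

*(a) In the $(3,c)$-market, the least number of max gates in a monotone program that computes $\Phi$ is exactly $m!/(c!)^3-1=\Theta(3^m/m)$.*

*(b) In the fair division case with three firms, every monotone program that computes $\Phi$ has at least $(m-3)!/((c-1)!)^3-1=\Omega(3^m/m)$ max gates.*

**Theorem 2 (Constant capacities).** *For even $n$, every monotone program that computes $\Phi$ in the $(n,c)$-market has at least*
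$$\frac{(2/11^{1/c})^m}{2m+2}-1$$
*max gates. Hence no base smaller than $2$ suffices for all constant capacities.*

Call two distinct matchings *adjacent* if there is a profile in $\Omega$ at which exactly these two are optimal. We first show that a pairwise adjacent family forces many max gates. We then construct large families of this kind.

**Lemma 3.** *Let $\mu,\nu,\rho$ be pairwise adjacent, and let $g$ be active for all three. If $g^\mu\equiv g^\rho$, then $g^\mu\equiv g^\nu$.*

*Proof.* Let $D=g^\mu-g^\nu=g^\rho-g^\nu$. By Lemma 2,
$$D\ge0\ \text{ on }R_\mu\cup R_\rho,\qquad D\le0\ \text{ on }R_\nu. \tag{2}$$
Suppose that $D\not\equiv0$. We will show that its order of vanishing along $P_\mu=P_\nu$ is both odd and even.

*Coordinates.* Use logarithmic coordinates on $\Omega$, and let $t=\log(P_\mu/P_\nu)$. Let $d_{\mu\nu}$ be the direction with entry $\mathbf 1[\mu(w)=f]-\mathbf 1[\nu(w)=f]$ at $\log a_{fw}$, and zero elsewhere. The derivative of $t$ in this direction is
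$$\sum_f\left(\frac{a_f(\mu(f)\setminus\nu(f))}{a_f(\mu(f))}+\frac{a_f(\nu(f)\setminus\mu(f))}{a_f(\nu(f))}\right)>0 .$$
Along $d_{\mu\nu}$, the product $P_\mu$ grows without bound and $P_\nu$ does not increase. Along $-d_{\mu\nu}$, their roles are exchanged. So $t$ takes each real value exactly once on every line in this direction.

Let $y$ be the orthogonal projection onto $d_{\mu\nu}^\perp$. By the analytic inverse function theorem, $(t,y)$ is a global analytic coordinate system on $\Omega$, with range $\mathbb R\times d_{\mu\nu}^\perp$.

Since $D\not\equiv0$, there is a least $k\ge0$ with $\partial_t^kD(0,\cdot)\not\equiv0$. This analytic function is nonzero for a dense set of $y$. For each such $y$, the function $D(\cdot,y)$ is nonzero for small $t\ne0$, and it changes sign at $t=0$ exactly when $k$ is odd.

*The order is odd.* Take a profile at which exactly $\mu$ and $\nu$ are optimal. Nearby points with $t>0$ lie in $R_\mu$, and nearby points with $t<0$ lie in $R_\nu$. By (2) and density, $k$ is odd.

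*The order is even.* Take a profile at which exactly $\rho$ and $\mu$ are optimal. There $t>0$. A small step along $d_{\rho\mu}$ gives a point of $R_\rho$ with $t>0$. In the same way, the adjacency of $\rho$ and $\nu$ gives a point of $R_\rho$ with $t<0$. By Lemma 1, some point of $R_\rho$ has $t=0$. By (2), $D\ge0$ on a neighborhood of that point, so $k$ is even. This is a contradiction. ∎

**Lemma 4.** *If $\mathcal M$ is a family of pairwise adjacent matchings, then every monotone program that computes $\Phi$ has at least $|\mathcal M|-1$ max gates.*

*Proof.* Assume that $|\mathcal M|\ge2$, and consider only matchings in $\mathcal M$. Call a node $g$ *deciding* if it is active for two matchings $\mu,\nu$ with $g^\mu\not\equiv g^\nu$. By Lemma 3, a deciding node has pairwise distinct functions for all the matchings for which it is active.

The output is deciding, and no source is. A deciding smooth gate has a deciding input, since its inputs are active whenever it is. Fix one such input for each deciding smooth gate.

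For each $\mu$, walk down from the output. Follow the fixed input at smooth gates and the $\mu$-selected wire at max gates. Stop on reaching a node that is not deciding. The *last wire* of the walk leads from a deciding max gate $g$ to a non-deciding node $h$. If $\mu\ne\nu$ had the same last wire, then $g^\mu\equiv h^\mu\equiv h^\nu\equiv g^\nu$, which is impossible. So there are $|\mathcal M|$ distinct last wires.

Suppose that the walks visit $s$ deciding max gates in total. All walks reach the same first max gate. Each of the other $s-1$ is reached from an input wire of one of the $s$ gates, through a possibly empty chain of deciding smooth gates. Such a wire determines the gate reached, and is not a last wire. Counting input wires gives $|\mathcal M|+(s-1)\le2s$. ∎

The *difference graph* of $\mu$ and $\nu$ has an edge between firms $\mu(w)$ and $\nu(w)$ for every worker with $\mu(w)\neq\nu(w)$. Isolated firms are deleted. Each component $K$ has at least two firms and satisfies $\mu(K)=\nu(K)$. A *hybrid* is a matching that follows $\nu$ on some set of components and follows $\mu$ elsewhere.

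**Lemma 5.** *In the two-sided model, suppose that $|\mu(f)|=|\nu(f)|$ for every $f$. Then there is a profile $(a^\circ,b^\circ)\in\Omega$ whose optimal matchings are exactly the hybrids of $\mu$ and $\nu$.*

*Proof.* For a firm $f$, consider the affine space of vectors $a_f$ with $a_f(\mu(f))=a_f(\nu(f))=1$. It contains a positive constant vector.

If $a_f(S)=1$ on this whole space, then the indicator vector of $S$ is an affine combination of those of $\mu(f)$ and $\nu(f)$. No three vertices of a cube are collinear, so $S\in\{\mu(f),\nu(f)\}$. Hence a generic positive vector $a^\circ_f$ in this space has $a^\circ_f(S)=1$ only for these sets.

Put $b^\circ_{fw}=\exp(-a^\circ_{fw})$. Then $\mathcal W_f(S)=ze^{-z}$ with $z=a_f^\circ(S)$, and this is maximized only at $z=1$. Thus a matching is optimal exactly when every firm $f$ receives $\mu(f)$ or $\nu(f)$. The two ends of an edge of the difference graph must make the same choice, as otherwise the corresponding worker is assigned twice or not at all. ∎

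*Proof of Theorem 1.* With three firms, the difference graph of two distinct matchings has one component. By Lemma 5, all $m!/(c!)^3$ matchings of the $(3,c)$-market are pairwise adjacent. Lemma 4 gives the lower bound in (a), and taking the maximum of all the $P_\mu$ attains it. Part (b) follows from Lemma 4 and the next lemma. ∎

**Lemma 6.** *In the fair division case with three firms and $m=3c$, fix a different worker for each firm. The matchings that give every firm $c$ workers, including its fixed one, are pairwise adjacent.*

With more firms, a difference graph can be disconnected. Restricting each firm to a random list of bundles removes this obstacle.

**Lemma 7.** *For even $n$, the $(n,c)$-market has a family of at least $2^m/((2m+2)(4e)^n)$ matchings in which every two have a connected difference graph.*

*Proof of Theorem 2.* By Lemma 5, the family of Lemma 7 is pairwise adjacent. Apply Lemma 4, and use $4e<11$ and $n=m/c$. ∎

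## 4 Lower Bounds for $(\max,+,\times)$-Circuits

We now allow only the operations used in (1), and count all gates. For $n\ge3$ and $m=nc$, let
$$B(n,c)=\frac{m!}{(c\lfloor n/2\rfloor)!\;\bigl(c(\lceil n/2\rceil-1)\bigr)!\;c!}.$$
Thus $B(3,c)=\Theta(3^m/m)$, and $B(n,c)=\Theta(2^m m^{c-1/2})$ for fixed $c$.

**Theorem 3 (Optimality of the dynamic program).** *Let $n\ge3$ and $c\ge1$. In the $(n,c)$-market, every $(\max,+,\times)$-circuit that outputs $\Phi$ on all positive integer profiles has size at least $B(n,c)/2$. Recurrence (1), restricted to entries with $|S|=ic$, gives such a circuit of size at most $3nB(n,c)$.*

The counting method of Jerrum and Snir would apply directly if the scores $\mathcal W_f(S)$ were independent inputs. Here a circuit can take the scores apart and share their terms. The next two lemmas show that its gates still behave like table entries.

By Proposition 1, fix a circuit that computes $\Phi$ on $\Omega$. Let $g$ be active for $\mu$. There is a monomial $M$ whose product with any monomial of $g^\mu$ is a monomial of $P_\mu$. To see this, start with $M=1$ at the output and descend. At a product gate, multiply $M$ by one monomial of the other input. No cancellation can occur.

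All monomials of $P_\mu$ have the same $b$-part. It follows that
$$g^\mu=b^{\alpha}\,Q(a), \tag{3}$$
where $\alpha$ is a $0/1$ vector supported on the pairs $(f,w)$ of $\mu$. The polynomial $Q$ involves only variables $a_{fw}$ with $w\in\mu(f)$, and has degree at most one in the variables of each firm.

**Lemma 8.** *If $g$ is active for $\mu$ and $\nu$, then there is a union $J=J_g(\mu,\nu)$ of components of their difference graph such that*
$$\frac{g^\nu}{g^\mu}\equiv\prod_{f\in J}\frac{\mathcal W_f(\nu(f))}{\mathcal W_f(\mu(f))}. \tag{4}$$

*Proof.* For a component $K$, let $r_K=\prod_{f\in K}\mathcal W_f(\nu(f))/\mathcal W_f(\mu(f))$. This equals $b^{e_K}$ times a function of $a$, where $e_K$ is the incidence vector of $\nu$ minus that of $\mu$, restricted to the firms in $K$. The vectors $e_K$ are nonzero and have disjoint supports.

Take the profile $(a^\circ,b^\circ)$ of Lemma 5, at which every $r_K$ equals $1$. Let $Z$ be the set of profiles in a small neighborhood of it at which every $r_K$ equals $1$. On $Z$, the hybrids tie and all other matchings are worse. Lemma 2 therefore gives $g^\nu/g^\mu=1$ on $Z$.

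By (3), the ratio $g^\nu/g^\mu$ equals $b^{\beta-\alpha}$ times a function of $a$, where $\alpha$ belongs to $\mu$ and $\beta$ to $\nu$. Fix $a=a^\circ$, and move $\log b$ slightly in any direction orthogonal to all the $e_K$. We remain in $Z$. Hence $\beta-\alpha=\sum_K\lambda_Ke_K$ for some reals $\lambda_K$. Looking at a pair of $\nu$ in $K$ that is not a pair of $\mu$ shows that $\lambda_K\in\{0,1\}$.

Now $(g^\nu/g^\mu)/\prod_Kr_K^{\lambda_K}$ is a rational function of $a$ alone, and it equals $1$ on $Z$. Every $a$ near $a^\circ$ extends to a point of $Z$, by adjusting one $b$-coordinate per component. So this rational function is identically $1$. Let $J$ be the union of the components with $\lambda_K=1$. ∎

The set $J_g(\mu,\nu)$ is determined by the $b$-exponent of the ratio. Let $D_g$ be the union of the sets $J_g(\mu,\nu)$ over all pairs of matchings for which $g$ is active.

**Lemma 9.** *Let $g$ be active for $\mu$ and $\nu$. Then:*

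1. *the linear form $a_f(\mu(f))$ divides $g^\mu$ for every $f\in D_g$;*
2. *$J_g(\mu,\nu)=\{f\in D_g:\mu(f)\ne\nu(f)\}$;*
3. *$\mu(D_g)=\nu(D_g)$.*

*Proof.* Clear the denominators in (4) and use unique factorization. We obtain two facts for any pair $\mu,\nu$ for which $g$ is active.

First, if $f\in J_g(\mu,\nu)$, then $a_f(\mu(f))$ divides $g^\mu$ and $a_f(\nu(f))$ divides $g^\nu$.

Second, if $f\notin J_g(\mu,\nu)$ and $a_f(\mu(f))$ divides $g^\mu$, then it also divides $g^\nu$. By (3), this forces $\mu(f)\subseteq\nu(f)$. Both bundles have size $c$, so they are equal.

For $f\in D_g$, the first fact gives the divisibility in part 1 for some matching. The two facts together extend it to every matching for which $g$ is active. The second fact then gives part 2. Part 3 follows because $J_g(\mu,\nu)$ is a union of components. ∎

*Proof of Theorem 3.* Call a node $g$ *large* if $|D_g|\ge n/2$. The output has $D_g=F$, and every source has $D_g=\emptyset$.

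For each matching $\mu$, walk down from the output through large nodes for as long as possible, using only $\mu$-selected wires at max gates. Let $g$ be the large gate at which the walk ends.

*Sum gates.* Suppose that $g=h+h'$. Whenever $g$ is active for $\nu$, the polynomials $g^\nu$ and $h^\nu$ have the same $b$-part. Hence $J_g=J_h$ on every pair for which $g$ is active. So $D_g\subseteq D_h$, and the walk could continue. This case does not occur.

*Product gates.* Suppose that $g=h\times h'$, where neither input is large. By (4), $D_g\subseteq D_h\cup D_{h'}$. The sets $D_h$ and $D_{h'}$ are disjoint, by Lemma 9(1) and the degree bound in (3). Partition $F$ into $D_h$, $D_{h'}$ and the remaining firms. By Lemma 9(3), the set of workers assigned to each part is the same for all matchings whose walks end at $g$.

*Max gates.* Suppose that $g$ is a max gate whose selected input $h$ is not large. Consider two matchings $\mu,\nu$ whose walks end at $g$ and that select this wire. Then $J_g(\mu,\nu)=J_h(\mu,\nu)\subseteq D_h$. By Lemma 9(2), they agree on every firm in $D_g\setminus D_h$. Partition $F$ into $D_h$, the singletons of $D_g\setminus D_h$, and the remaining firms. Again, the set of workers assigned to each part is the same for all these matchings.

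In both partitions, the last part has at most $n/2$ firms and every other part has fewer than $n/2$. For the singletons this uses $n\ge3$. The part sizes $k_i$ are therefore majorized by $(\lfloor n/2\rfloor,\lceil n/2\rceil-1,1,0,\dots)$. Since $k\mapsto\log((ck)!)$ is convex, the fraction of matchings with prescribed worker sets for the parts is
$$\frac{\prod_i(ck_i)!}{m!}\le\frac1{B(n,c)}.$$
Each product gate thus accounts for at most a $1/B(n,c)$ fraction of the matchings, and each max gate for at most twice that. The lower bound follows.

For the upper bound, row $i\ge2$ of the restricted recurrence has
$$\frac{m!}{((i-1)c)!\;c!\;(m-ic)!}\le B(n,c)$$
terms, each costing at most two gates. The scores cost at most $2cn\binom mc$ gates. This is at most $nB(n,c)$, because $B(n,c)/\binom mc\ge\binom{2c}{c}\ge2c$. ∎

## 5 A Faster Parameterized Algorithm

We now show that the base $3$ can be improved outside the monotone model.

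**Theorem 4 (Faster exact algorithm).** *For arbitrary capacities and nonnegative integer additive valuations given in binary, a Nash optimal matching can be computed deterministically in $O^\star((9/4)^m)$ time.*

The idea is to view each term of (1) as a line evaluated at a point, so that one upper envelope serves many table entries. We group the terms using the covering of Chistikov et al. [3]. The appendix proves the form that we need.

**Lemma 10.** *Let $|U|=u$ and $0\le y\le s\le u$. In $O^\star(8^u)$ time, one can construct a family $\mathcal R$ of subsets of $U$ with the following properties.*

1. *Whenever $Y\subseteq S\subseteq U$ with $|Y|=y$ and $|S|=s$, some $R\in\mathcal R$ satisfies $Y\subseteq R\subseteq S$.*
2. *There are $O^\star((9/4)^u)$ pairs $(Y,R)$ with $R\in\mathcal R$, $Y\subseteq R$ and $|Y|=y$. The same bound holds for pairs $(R,S)$ with $R\in\mathcal R$, $R\subseteq S\subseteq U$ and $|S|=s$.*

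*Proof of Theorem 4.* Let $v\ge1$ bound all valuations. Replace every zero $b_{fw}$ by $1/(2(mv)^{n+m})$. A matching that uses a replaced value has Nash product at most $1/2$, while a positive optimum of the original instance is at least $1$. So it suffices to solve the modified instance. If its optimum is below $1$, every feasible assignment of the original instance has welfare zero.

Fix a row $i$. For each $Y\subseteq W$, define the line
$$\ell_Y(z)=\frac{T[i-1,Y]}{b_i(Y)}\,\bigl(z-a_i(Y)\bigr).$$
Then (1) becomes
$$T[i,S]=b_i(S)\cdot\max_{Y\subseteq S,\ |S\setminus Y|\le c_i}\ell_Y\bigl(a_i(S)\bigr).$$

Split $W$ into three blocks of size at most $\lceil m/3\rceil$. Enumerate the sizes $y_j\le s_j$ of $Y$ and $S$ within each block $j$, subject to $\sum_j(s_j-y_j)\le c_i$. There are polynomially many choices. For each choice, Lemma 10 gives families $\mathcal R_1,\mathcal R_2,\mathcal R_3$ in $O^\star(2^m)$ time.

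For every $R=R_1\cup R_2\cup R_3$ with $R_j\in\mathcal R_j$, do the following.

1. Build the upper envelope of the lines $\ell_Y$, over all $Y\subseteq R$ with the chosen block sizes.
2. For every $S\supseteq R$ with the chosen block sizes, evaluate the envelope at $a_i(S)$. Update the best value and the best $Y$ stored for $S$.

Every pair $(Y,S)$ considered is allowed in (1), and every allowed pair is considered. An envelope of $L$ lines is built with $O(L\log(L+1))$ operations, and each query is a binary search. The counts in Lemma 10(2) multiply over the three blocks. Hence the total number of lines and queries is $O^\star((9/4)^m)$.

All numbers are rationals of polynomial bit length. After $n$ rows, the stored choices give an optimal matching. ∎

## 6 Concluding Remarks

For monotone programs that compute the exact optimum, the base $3$ of Jain and Vaish is optimal with only three firms, and no base below $2$ covers all constant capacities. General algorithms can reach base $2.25$.

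Three questions remain open. Is there an exact $O^\star(2^m)$ algorithm for arbitrary capacities and valuations? Do the circuit lower bounds persist if correctness is required only for valuations with polynomially many bits? Do they persist with min gates, which are known to help for other problems [11]?

# Appendix

## A Omitted Proofs from Section 2

### A.1 Proof of Proposition 1

Give constants degree $0$ and variables degree $1$. Degrees add at product gates, and the larger degree is taken at the other gates. Replace each sum or max gate whose inputs have different degrees by its input of larger degree. By induction, the node that now stands for $g$ computes the positive, continuous, homogeneous function $\lim_{t\to\infty}g(tx)/t^{\deg g}$.

The function $\Phi$ is homogeneous. Fix a positive integer profile $x$, and let $t\to\infty$ through the integers. It follows that the output has the degree of $\Phi$, and that the new output equals $\Phi(x)$. Homogeneity extends this to positive rational profiles, and continuity extends it to $\Omega$. ∎

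### A.2 Proof of Lemma 1

For $x\in\Omega$, let $x_\lambda$ be obtained by multiplying by $\lambda$ every coordinate indexed by a pair $(f,w)$ with $\mu(w)\ne f$. Decreasing $\lambda$ leaves $P_\mu$ unchanged and increases no other Nash product.

At $\lambda=0$, every $\nu\ne\mu$ is strictly worse than $\mu$. Its product is $0$ in the two-sided model, and is $\prod_fa_f(\mu(f)\cap\nu(f))<P_\mu$ in the fair division case. Thus $x_\lambda\in R_\mu$ for all small $\lambda>0$, uniformly over $x$ in a compact subset of $\Omega$. In particular, $R_\mu$ is nonempty.

To connect $x,x'\in R_\mu$, first move $x$ to $x_\lambda$ for a sufficiently small $\lambda$. Then follow the segment to $x'_\lambda$, and increase $\lambda$ back to $1$. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 6

Let $\mu\ne\nu$ be two such matchings, and let $\Delta=\{w:\mu(w)\ne\nu(w)\}$. View each $w\in\Delta$ as an arc from $\mu(w)$ to $\nu(w)$. All bundles have size $c$, so the all-ones vector is a circulation on this digraph. Positive circulations therefore form a nonempty open subset of the space of real circulations.

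Choose a generic positive circulation $u$. Genericity ensures that, for each $X\subseteq\Delta$, the restriction of $u$ to $X$ is a circulation only if the restriction of every circulation to $X$ is one. Scale $u$ down so that each firm has outflow below $1$. Each set $\mu(f)\cap\nu(f)$ is nonempty, so $u$ extends to a positive vector on $W$ with $u(\mu(f))=u(\nu(f))=1$ for all $f$.

Set $a_{fw}=u_w$ if $f\in\{\mu(w),\nu(w)\}$, and $a_{fw}=u_w/2$ otherwise. In any matching, the firms' utilities sum to at most $3$. By the AM–GM inequality, the Nash product is at most $1$. Equality holds exactly when the matching arises from $\mu$ by moving a set $X\subseteq\Delta$ along its arcs, where $u$ restricted to $X$ is a circulation.

Apply genericity to the signed indicator vector of a cycle of the underlying multigraph, including cycles formed by two parallel edges. It shows that $X$ contains all of that cycle or none of it. If $\Delta$ joins just one pair of firms, or joins all three pairs, then $X\in\{\emptyset,\Delta\}$. In these cases $\mu$ and $\nu$ are adjacent.

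Otherwise, rename the firms so that $\Delta=\Delta_1\cup\Delta_3$, where $\Delta_i$ joins firms $i$ and $2$. The optimal matchings correspond to $X\in\{\emptyset,\Delta_1,\Delta_3,\Delta\}$. Each $\Delta_i$ contains an arc $p_i$ from $i$ to $2$ and an arc $q_i$ from $2$ to $i$.

For small $\delta>0$, put $r=\sqrt{(1-\delta)/(1+\delta)}$. Add
$$\delta\ \text{ to }a_{2p_1},\qquad -\delta\ \text{ to }a_{2p_3},\qquad r-1\ \text{ to }a_{1q_1},\qquad r^{-1}-1\ \text{ to }a_{3q_3}.$$
We still have $P_\mu=P_\nu=1$. The matchings for $\Delta_1$ and $\Delta_3$ have products $r(1+\delta)$ and $(1-\delta)/r$, and both equal $\sqrt{1-\delta^2}<1$. For small $\delta$, all other products remain below $1$ and all values remain positive. ∎

### B.2 Proof of Lemma 7

The number of unordered partitions of $jc$ workers into bundles of size $c$ is
$$U_j=\frac{(jc)!}{j!\,(c!)^j}=\prod_{i=1}^j\binom{ic-1}{c-1}.$$
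The factors are nondecreasing in $i$, so $U_j^{1/j}$ is nondecreasing in $j$. Let $h=n/2$ and $p=1/(2nU_h^{1/h})$. Mark each pair $(f,S)$ with $|S|=c$ independently with probability $p$.

Call a matching $\mu$ *good* if both of the following hold:

- all its pairs $(f,\mu(f))$ are marked;
- there is no set $J$ of firms with $2\le|J|\le h$ such that $\mu(J)$ can be redistributed within $J$ to give every firm of $J$ a marked bundle different from its own.

Condition on the first requirement. The second then fails with probability at most
$$\sum_{j=2}^h\binom nj\,j!\,U_j\,p^j\le\sum_{j\ge2}\bigl(nU_h^{1/h}p\bigr)^j=\frac12 .$$
There are $n!\,U_n$ matchings. So the expected number of good ones is at least
$$\frac12\,n!\,U_n\,p^n=\frac{n!}{2(2n)^n}\cdot\frac{\binom m{m/2}}{\binom n{n/2}}\ge\frac{2^m}{(2m+2)(4e)^n}.$$

Fix a marking that attains this bound. Suppose that two good matchings had a disconnected difference graph. Its smallest component would have between $2$ and $h$ firms. On that component, either matching would violate the second requirement for the other. ∎

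## C Omitted Proof from Section 5

### C.1 Proof of Lemma 10

Let $k=s-y$, $i=\lfloor k/2\rfloor$, $j=\lceil k/2\rceil$ and $r=y+i$. Say that an $r$-set $R$ *covers* $(Y,S)$ if $Y\subseteq R\subseteq S$. There are at most $3^u$ pairs to cover. Each is covered by a fraction $\theta=\binom ki/\binom ur$ of the $r$-sets.

Repeatedly choose the $r$-set that covers the most uncovered pairs. Each round covers at least a $\theta$ fraction of the remaining pairs. Since $\binom ki\ge2^k/(k+1)$, we obtain
$$|\mathcal R|\le\frac{1+u\ln3}{\theta}=O^\star\!\left(\binom ur2^{-k}\right).$$
There are at most $2^u$ rounds, and each scans at most $4^u$ chains $Y\subseteq R\subseteq S$. This gives the construction time.

The two counts in part 2 are $|\mathcal R|\binom ry$ and $|\mathcal R|\binom{u-r}{j}$. Up to polynomial factors, they are at most
$$\frac{u!}{y!\,i!\,(u-r)!}\,4^{-i}\qquad\text{and}\qquad\frac{u!}{r!\,j!\,(u-s)!}\,4^{-j}.$$
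Each of these is a single term in the multinomial expansion of $(1+\tfrac14+1)^u=(9/4)^u$. ∎
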